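\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\low}{\operatorname{low}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\title{Real Joint Matrix Triangularization in Polynomial Time:\\
Optimal Exponents of the Condition Number, unless NP $=$ RP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well noisy jointly diagonalizable real matrices can be triangularized by one real orthogonal matrix in polynomial time. The algorithm is given a bound $\sigma$ on the noise, a bound $\kappa$ on the condition number of the common eigenvectors, and a lower bound $\sqrt\gamma$ on the joint eigengap. A triangularizer with residual at most $\sigma$ always exists, and the global guarantee of Colombo and Vlassis requires $\sigma\lesssim\sqrt\gamma/\kappa^4$. We show that the exponent $4$ can be lowered to any number above $1$, and to no number below $1$ unless NP $=$ RP. The following statements hold for every fixed $\eps>0$, up to factors polynomial in the size and number of the matrices. If $\sigma\le\sqrt\gamma/\kappa^{1+\eps}$, residual $(1+\eps)\sigma$ is attainable in randomized polynomial time. If $\sigma$ may reach $\sqrt\gamma/\kappa^{1-\eps}$, even residual $\kappa^{1-\eps}\sigma$ is NP-hard to attain, already for a single matrix. This loss has the optimal exponent, since residual $\kappa^{1+\eps}\sigma$ is attainable at every noise level. The hard instances have exponentially large $\kappa$. For $d\times d$ matrices with $\kappa$ polynomial in $d$ we prove hardness with the smaller factor $\sqrt\kappa/d^4$. The lower bounds do not cover complex unitary triangularizers.
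\end{abstract}

\section{Introduction}

Joint eigenvalue problems in signal processing and tensor decomposition lead to the following model. We observe real $d\times d$ matrices
\begin{equation}\label{model}
\hat M_n=M_n+\sigma W_n,\qquad M_n=V\diag(\Lambda_{n1},\dots,\Lambda_{nd})V^{-1},\qquad n=1,\dots,N,
\end{equation}
where the real matrices $V,\Lambda,W_n$ are unknown and satisfy
\begin{equation}\label{promise}
\|W_n\|\le1,\qquad \kappa(V)\le\kappa,\qquad \min_{i<j}\sum_{n=1}^N(\Lambda_{ni}-\Lambda_{nj})^2\ge\gamma .
\end{equation}
Here $\|\cdot\|$ is the Frobenius norm and $\kappa(V)$ is the spectral condition number. The task is to find a real orthogonal $U$ with a small \emph{residual}
\begin{equation}\label{objective}
\res(U)=\sqrt{{\cal L}(U)/N},\qquad {\cal L}(U)=\sum_{n=1}^N\|\low(U^T\hat M_nU)\|^2,
\end{equation}
where $\low$ keeps the entries strictly below the diagonal.

The orthogonal factor $U_\circ$ in the QR decomposition of $V$ triangularizes every $M_n$. Hence $\res(U_\circ)\le\sigma$, however ill conditioned $V$ may be. The difficulty lies in finding a comparable matrix from the data. \citet[Theorem 4]{CV} propose to run a descent method from the Schur vectors of a linear combination of the $\hat M_n$. They give a condition on $\sigma$ under which it reaches the minimizer of $\cal L$ near an exact triangularizer. Up to second-order terms, their condition implies $\sigma\le\sqrt\gamma/\kappa^4$ when $\kappa$ and $\gamma$ are the exact values. We ask how far a guarantee of this type can be extended by any efficient algorithm, and how much is lost beyond that point.

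\subsection{Contributions}

For $a\ge0$, let $b(a)$ be the infimum of the exponents $b\ge0$ for which some randomized polynomial-time algorithm achieves
\[
\res(U)\le (dN)^{O(1)}\kappa^{b}\sigma\qquad\text{whenever}\qquad \sigma\le\sqrt\gamma/\kappa^{a}.
\]
We prove that, unless NP $=$ RP,
\begin{equation}\label{phase}
b(a)=0\quad\text{for }a>1,\qquad\qquad b(a)=1\quad\text{for }a<1 .
\end{equation}
Thus the worst-case residual of efficient algorithms jumps by a full factor of $\kappa$ when the noise crosses $\sqrt\gamma/\kappa$.

\paragraph{Lower bounds.}
Theorem \ref{thm:hard} is the main result and gives $b(a)\ge1$ for $a<1$. It holds for every fixed $N$. It also survives the insertion of any fixed powers of $d$ and $\|M_n\|/\sqrt\gamma$ into the noise condition and the guarantee. Its instances have exponentially large $\kappa$. Theorem \ref{thm:strong} shows that a loss of $\sqrt\kappa/d^4$ already occurs when $\kappa$ is polynomial in $d$.

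\paragraph{Matching algorithms.}
Theorem \ref{thm:below} attains residual $(1+\eps)\sigma$ when $\sigma\le(dN)^{-C}\sqrt\gamma/\kappa^{1+\eps}$, with $C$ depending on $\eps$. This condition has no remainder terms and does not involve the norms of the matrices. Theorem \ref{thm:any} attains residual $(dN)^C\kappa^{1+\eps}\sigma$ with no condition on the noise or the gap.

\subsection{Related work}

The model and the question come from \citet{CV}. Their theorems bound the distance to an exact triangularizer and do not address running time. Our results concern the value of the objective, and our algorithms differ from theirs.

Computing a joint Schur form from one random linear combination is the method of \citet{CGT}. For symmetric matrices, \citet{HK} prove that this gives residual $O(\sigma)$ up to dimensional factors, with no gap assumption. Theorem \ref{thm:hard} rules out an efficient analogue for real nonsymmetric matrices, and Theorem \ref{thm:any} extends their guarantee at the cost of a factor $\kappa^{1+\eps}$. For nonsymmetric families, \citet{HKP} obtain first-order eigenvalue bounds that involve the conditioning of the eigenvectors. Denoising a family before decomposing it, as we do in Theorem \ref{thm:below}, was proposed by \citet{AYY} using structured low-rank approximation. We pass from eigenvectors to Schur vectors by applying the rank-revealing factorization of \citet{GE} recursively.

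For $N=1$, the minimum residual is the distance from $\hat M_1$ to the real matrices with real spectrum. \citet{NP21} compute this distance by local optimization; see \citet{NP26} for a survey of nearness problems. We know of no published hardness result for it.

The closest reductions are the recent proofs that static output feedback stabilization is NP-hard \citep{Lof,ACNT}. In particular, \citet{Lof} uses frequency separation to pack many constraints into one affine family of polynomials. Lemma \ref{lem:interp} and Theorem \ref{thm:strong} use this device too. Our problem has the additional difficulty that the perturbation is unstructured. The affine constraints must survive arbitrary perturbations almost $\kappa$ times larger than the noise.

\subsection{Conventions}

Throughout, $d\ge2$, $\|\cdot\|_2$ is the spectral norm, $[A,A']=AA'-A'A$, and $\off(A)$ is $A$ with its diagonal set to zero. An \emph{input} consists of rational matrices $\hat M_n$ and rationals $\sigma>0$, $\kappa\ge1$, $\gamma\ge0$. It is \emph{valid} if \eqref{model} and \eqref{promise} hold for some $V,\Lambda,W_n$.

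Running time is measured in bit operations. An algorithm specifies $U$ by returning an invertible rational matrix whose QR decomposition has orthogonal factor $U$. Then ${\cal L}(U)$ is rational and can be evaluated in polynomial time by Gram--Schmidt orthogonalization without normalization. A randomized algorithm must succeed with probability at least $1/2$, which can be amplified by repetition.

\section{Hardness above the threshold}

\subsection{The optimal exponent}

\begin{theorem}\label{thm:hard}
Fix $N\ge1$ and $0<\eps<1/2$. For inputs with
\[
d\le\kappa^{\eps},\qquad \sqrt\gamma\ge\kappa^{-\eps},\qquad \sigma\le\kappa^{-1+\eps},
\]
it is NP-hard to distinguish the following cases:
\begin{enumerate}
\item[(a)] the input is valid, with $\|M_n\|\le\kappa^\eps$ for all $n$;
\item[(b)] every real orthogonal $U$ has $\res(U)\ge\kappa^{-\eps}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:hard}
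Fix $N\ge1$, $a,b\in[0,1)$ and $C\ge0$. Write $\mu=d\,(1+\max_n\|M_n\|/\sqrt\gamma)$. Unless {\rm NP $=$ RP}, no randomized polynomial-time algorithm achieves $\res(U)\le\mu^C\kappa^b\sigma$ on all valid inputs with $\sigma\le\mu^{-C}\kappa^{-a}\sqrt\gamma$. For deterministic algorithms it suffices to assume {\rm P $\ne$ NP}.
\end{corollary}

The theorem rests on two reductions between problems about polynomials. Both start from the NP-complete problem {\sc Partition} \citep{Karp}: given positive integers $w_1,\dots,w_J$, decide whether $\sum_j\pm w_j=0$ for some choice of signs. In both lemmas, $m\ge2$ is a fixed integer.

\begin{lemma}\label{lem:interp}
Fix $0<\theta\le1/2$. From an instance of {\sc Partition} one can compute in polynomial time a monic $f_0\in\mathbb Q[s]$, distinct rational nodes $z_1,\dots,z_r$ with $f_0(z_k)\ne0$, and rational tolerances $\zeta_k\in(0,1/2]$, with the following properties.
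\begin{enumerate}
\item[(a)] For a yes-instance, some monic $f\in\mathbb Q[s]$ of degree $\deg f_0$ and polynomial bit length has only simple real roots and satisfies $|f(z_k)/f_0(z_k)-1|\le(\theta\zeta_k)^m$ for all $k$.
\item[(b)] For a no-instance, no monic real-rooted $f$ of that degree satisfies $|f(z_k)/f_0(z_k)-1|\le\zeta_k$ for all $k$.
\end{enumerate}
\end{lemma}

Given nodes $z_1,\dots,z_r$, put
\[
\Pi(s)=\prod_{k=1}^r(s-z_k),\qquad u_0(s)=s,\qquad u_k(s)=\frac1{s-z_k},\qquad P_{kl}(\chi)=\sum_{\chi(\lambda)=0}u_k(\lambda)^l,
\]
where roots are counted with multiplicity.

\begin{lemma}\label{lem:jets}
From an instance of {\sc Partition} one can compute in polynomial time a monic $\chi_0\in\mathbb Q[s]$ of some degree $d$, distinct rational nodes $z_1,\dots,z_r$ with $\chi_0(z_k)\ne0$, and a rational $\delta\in(0,1)$, with the following properties.
\begin{enumerate}
\item[(a)] For a yes-instance, some monic $\chi\in\mathbb Q[s]$ of degree $d$ and polynomial bit length has only simple real roots and satisfies
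\[
\Pi^m\mid\chi-\chi_0,\qquad \deg(\chi-\chi_0)\le d-m .
\]
\item[(b)] For a no-instance, no monic real-rooted $\chi$ of degree $d$ satisfies
\begin{equation}\label{lowjets}
\Big|\frac{\chi(z_k)}{\chi_0(z_k)}-1\Big|\le\delta\ \ (1\le k\le r),\qquad
|P_{kl}(\chi)-P_{kl}(\chi_0)|\le\delta\ \ (0\le k\le r,\ 2\le l\le4).
\end{equation}
\end{enumerate}
\end{lemma}

\paragraph{Remarks on the theorem:}
The point of Lemma \ref{lem:jets} is that a solution matches $\chi_0$ to order $m$ at the nodes, while the obstruction involves only order four. We realize $\chi_0$ as the characteristic polynomial of a matrix with a large scale parameter $\rho$. A change that preserves the order-$m$ data costs about $\rho^{-m}$, whereas violating \eqref{lowjets} costs at least $\rho^{-12}$. The condition number is at most $\rho^m$. The ratio of the two costs is therefore $\kappa^{1-O(1/m)}$.

The proof allows any sufficiently large $\rho$ of polynomial bit length. So it also shows that the distance to the real matrices with real spectrum is NP-hard to approximate within $2^{d^C}$, for every fixed $C$.

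\subsection{Polynomially bounded condition numbers}

\begin{theorem}\label{thm:strong}
Fix an odd integer $k\ge9$. For inputs with $N=1$, $\kappa=d^k$, $\gamma=1/4$ and $\sigma=d^3/\kappa$, it is NP-hard to distinguish valid inputs from inputs for which every real orthogonal $U$ has $\res(U)\ge1/(d\sqrt\kappa)$.
\end{theorem}

\paragraph{Remarks on the theorem:}
We do not know whether $\sqrt\kappa$ can be raised to $\kappa^{1-\eps}$ in this range. Both lower bounds use the requirement that $U$ be real, as it is in \citet{CV}. They say nothing about complex unitary $U$, for which the case $N=1$ is solved by the Schur decomposition.

\section{Global guarantees below the threshold}

\begin{theorem}\label{thm:below}
For every $0<\eps<1$ there are a constant $C$ and a randomized polynomial-time algorithm that achieves $\res(U)\le(1+\eps)\sigma$ on all valid inputs with
\begin{equation}\label{small}
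\sigma\le\frac{\sqrt\gamma}{(dN)^C\,\kappa^{1+\eps}} .
\end{equation}
\end{theorem}

\paragraph{Remarks on the theorem:}
The algorithm has three steps. A convex program moves each matrix by about $\sigma$ and reduces all commutators to $O(\sigma^2)$. The eigenvectors of a random linear combination then diagonalize the family up to errors of order $\kappa\sigma^2/\sqrt\gamma$. Finally, these eigenvectors are orthogonalized in an order that amplifies the errors by about $\kappa^\eps$ instead of $\kappa$.

\section{Global guarantees at arbitrary noise}

\begin{theorem}\label{thm:any}
For every $0<\eps<1$ there are a constant $C$ and a randomized polynomial-time algorithm that achieves $\res(U)\le(dN)^C\kappa^{1+\eps}\sigma$ on all valid inputs, including those with $\gamma=0$.
\end{theorem}

\paragraph{Remarks on the theorem:}
We can now derive \eqref{phase}. For $a<1$, combine Theorem \ref{thm:any} with Corollary \ref{cor:hard}. For $a>1$, choose $\eps<\min\{1,a-1\}$. If $\kappa^{a-1-\eps}\ge(dN)^C$, then Theorem \ref{thm:below} applies. Otherwise $\kappa$ is polynomial in $dN$, and Theorem \ref{thm:any} gives residual $(dN)^{O(1)}\sigma$. Our results do not determine $b(1)$.

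\section{Proofs and auxiliary lemmas}

In Sections \ref{sec:interp}--\ref{sec:hard}, constants may depend on $m$, and in Section \ref{sec:interp} also on $\theta$. All parameters are chosen rational. The letter $B$ denotes a bound $2^{{\rm poly}(L)}$, where $L$ is the length of the {\sc Partition} instance. The polynomial may increase from one use to the next. Such bounds hold for the norms of rational matrices of polynomial bit length and of their inverses. They also hold for the roots of rational polynomials of polynomial bit length, and for the reciprocals of the distances between distinct roots \citep{Mahler}.

\subsection{Proof of Lemma \ref{lem:interp}}\label{sec:interp}

We may assume that the $w_j$ are distinct. Indeed, replace $w_j$ by the two numbers $3^j\sum_iw_i$ and $w_j+3^j\sum_iw_i$. In a vanishing signed sum these must have opposite signs, as one sees by descending induction on $j$. From now on let $w=\sum_jw_j$.

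\paragraph{Construction.}
Choose a constant $0<\tau\le1/2$ with $\tau^3\le(\theta/2)^m$. Put $Y=60/\tau^3$ and $R=2(Y+28)$. Let $\nu=c_0/w^2$, where the constant $c_0>0$ is sufficiently small in terms of $\tau$. Define
\[
p(t)=t^4+18t^2-27-\nu^2(t^2-9),\qquad q(t)=t(t^2-\nu^4),\qquad \omega_j=\Omega/w_j,
\]
with $\Omega$ chosen below. Note that $-27\le p(t)\le-22$ for real $|t|\le1/2$. For $y\in\mathbb R^J$ set
\[
Q(s)=\prod_jq(s-\omega_j),\qquad
f_y(s)=\prod_jp(s-\omega_j)-Q(s)\sum_jy_j\prod_{i\ne j}(s-\omega_i).
\]
Each $f_y$ is monic of degree $4J$, and $f_0$ is the member with $y=0$.

Let $D_j=\prod_{i\ne j}(\omega_j-\omega_i)^4$, and let $s=\omega_j+t$ with $t\in\mathbb C$, $|t|\le R$. The $\omega_i$ are at least $\Omega/w^2$ apart. For $i\ne j$, both $p(s-\omega_i)$ and $(s-\omega_i)q(s-\omega_i)$ therefore equal $(\omega_j-\omega_i)^4(1+O(w^2/\Omega))$. The subtracted term in $f_y$ is
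\[
q(t)\Big(y_j+\sum_{i\ne j}\frac{y_it}{s-\omega_i}\Big)\prod_{i\ne j}(s-\omega_i)q(s-\omega_i).
\]
Taking $\Omega$ to be a large constant multiple of $Jw^2/\nu^4$, we obtain for all $y$
\begin{equation}\label{local}
\big|f_y(\omega_j+t)/D_j-p(t)+y_jq(t)\big|\le\nu^4(1+\|y\|_\infty),\qquad |t|\le R .
\end{equation}
Direct evaluation gives
\begin{equation}\label{origin}
f_y(0)-f_0(0)=\frac{Q(0)\prod_i(-\omega_i)}{\Omega}\sum_jw_jy_j,\qquad Q(0)\ne0 .
\end{equation}

There are two kinds of nodes. The origin and the $3J$ roots of $Q$ receive a small tolerance $\zeta$, chosen in part (b). The points $\omega_j+\tau$ receive tolerance $1/2$. We have $f_0(0)>0$, and \eqref{local} gives $21\le|f_0|/D_j\le28$ at the nodes near $\omega_j$.

\paragraph{Part (a).}
Choose $y\in\{\pm8\}^J$ with $\sum_jw_jy_j=0$, and let $f=f_y$. Then $f=f_0$ at the origin and at the roots of $Q$. At $\omega_j+\tau$, \eqref{local} bounds the relative error by $(8\tau^3+10\nu^4)/21\le\tau^3$, as required.

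To locate the roots, use the identity
\[
p(t)-8t^3=(t-3)\big[(t-3)^2(t+1)-\nu^2(t+3)\big].
\]
At $t=-2,\ 3-2\nu,\ 3-\nu,\ 3+\nu,\ 3+2\nu$ this has signs $+,-,+,-,+$ and modulus at least $2\nu^3$. If $y_j=8$, then $f(\omega_j+t)/D_j$ differs from it at these points by at most $41\nu^4<2\nu^3$. So $f$ has four distinct real roots near $\omega_j$. If $y_j=-8$, replace $t$ by $-t$. This accounts for all $4J$ roots.

\paragraph{Part (b).}
Suppose that a monic real-rooted $f$ of degree $4J$ meets all the tolerances. We produce a partition. Dividing $f-f_0$ by $Q$ gives $f=f_y+e$, with $y\in\mathbb R^J$ and $\deg e<3J$. The remainder $e$ interpolates $f-f_0$ at the roots of $Q$. Its coefficients are therefore at most $B\zeta$, with $B$ independent of $\zeta$. By \eqref{local}, \eqref{origin} and the tolerance at the origin, we can fix $\zeta$ of polynomial bit length so that
\begin{equation}\label{local2}
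\Big|\sum_jw_jy_j\Big|\le1,\qquad
\big|f(\omega_j+t)/D_j-p(t)+y_jq(t)\big|\le\nu^4(2+\|y\|_\infty)\quad(|t|\le R).
\end{equation}

Apply the tolerance at $\omega_j+\tau$ for an index $j$ maximizing $|y_j|$. It gives
\[
\|y\|_\infty\,q(\tau)\le14+\nu^4(3+\|y\|_\infty).
\]
Since $q(\tau)\ge\tau^3/2$ and $\nu^4\le\tau^3/4$, we get $\|y\|_\infty\le Y$. Consequently, for every $j$ and $|t|\le R$,
\[
f(\omega_j+t)/D_j=F_j(t)+O(\nu^2),\qquad F_j(t)=t^4-y_jt^3+18t^2-27,
\]
with an implied constant independent of $c_0$.

The roots of $F_j$ have modulus at most $R/2$, and its discriminant is $-3^9(y_j^2-64)^2$. Suppose that $\big||y_j|-8\big|\ge1/w$. Then the discriminant is at most $-1/w^2$, so $F_j$ has two real roots and a conjugate pair $t_0,\bar t_0$. All root differences are at most $R$. The product formula for the discriminant therefore gives $|{\rm Im}\,t_0|\ge c/w$, where $c>0$ depends only on $R$.

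On the circle of radius $|{\rm Im}\,t_0|/2$ about $t_0$ we have $|F_j|\ge(c/2w)^4$. For small $c_0$ this exceeds the error $O(\nu^2)=O(c_0^2/w^4)$. By Rouch\'e's theorem $f$ has a nonreal root, a contradiction.

Thus $|y_j-8s_j|<1/w$ for some signs $s_j$. By \eqref{local2}, $8|\sum_js_jw_j|\le2$, and so the integer $\sum_js_jw_j$ is zero. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:jets}}

\paragraph{Construction.}
We choose a small constant $c_1>0$ in part (b), and then a small constant $\theta$ in part (a). Take the data of Lemma \ref{lem:interp} for this $\theta$. Add the node $z_0=\infty$ with tolerance $\zeta_0=\min_{k\ge1}\zeta_k$. For $0\le k\le r$ put $h_k=c_1\zeta_k$ and
\[
x_k(s)=\frac1{\delta u_k(s)},\qquad \Gamma_k(x)=\prod_{i=1}^m(x-1-ih_k).
\]
Thus $x_k$ is a local coordinate that vanishes at $z_k$. The $k$th \emph{cluster} consists of the $m$ real points $s$ with $\Gamma_k(x_k(s))=0$. Let $g_0$ be the monic polynomial whose roots are the points of all the clusters, and set $\chi_0=f_0g_0$.

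In this proof $B$ never depends on $\delta$, and $h_0^{-m}\le B$. We choose $\delta$ last, of polynomial bit length, so small that every term $B\delta$ below is negligible. The discs $|x_k|\le3$ on the Riemann sphere are then disjoint. On the $k$th disc, $|x_{k'}|\ge1/(B\delta)$ for all $k'\ne k$.

\paragraph{Part (b).}
Suppose that a monic real-rooted $\chi$ of degree $d$ satisfies \eqref{lowjets}. Fix $k$, and associate the number $v=\delta u_k(\lambda)$ with each root $\lambda$. For $\chi_0$, the $k$th cluster gives the values $1/(1+ih_k)$, and all other roots give $|v|\le B\delta$. By \eqref{lowjets}, the values for $\chi$ satisfy
\[
\sum v^2(1-v)^2=O(h_k^2),\qquad \sum v^2=m+O(h_k).
\]
These values are real, so ${\rm dist}(v,\{0,1\})^2\le4v^2(1-v)^2$. The squared distances to $\{0,1\}$ therefore sum to $O(h_k^2)$. If $m'$ of the values are nearer to $1$ than to $0$, it follows that $\sum v^2=m'(1+O(h_k))+O(h_k^2)$. For small $c_1$ this forces $m'=m$. So $\chi$ has $m$ roots with $x_k(\lambda)=1+O(h_k)$.

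Let $g$ be the monic polynomial formed from these roots for all $k$. Then $f=\chi/g$ is monic and real-rooted, of degree $\deg f_0$. Pair the roots $\lambda$ of $g$ with the roots $\lambda'$ of $g_0$, cluster by cluster. For $k\ge1$, the ratio $(z_k-\lambda)/(z_k-\lambda')$ is $1+O(h_k)$ in clusters $k$ and $0$, because $h_0\le h_k$. In every other cluster it is within $B\delta$ of $1$. Together with \eqref{lowjets}, this gives
\[
f(z_k)/f_0(z_k)=1+O(h_k)=1+O(c_1\zeta_k).
\]
The implied constants depend only on $m$. For small $c_1$, this contradicts Lemma \ref{lem:interp}(b).

\paragraph{Part (a).}
Let $f$ be given by Lemma \ref{lem:interp}(a). We move the clusters slightly to compensate for the difference between $f$ and $f_0$. To this end we seek polynomials $e_k$ of degree less than $m$ such that
\[
\Psi(s)=1+\sum_{k=0}^r\frac{e_k(x_k(s))}{\Gamma_k(x_k(s))}
\]
has the same first $m$ Taylor coefficients as $f_0/f$ in each coordinate $x_k$. This is a square rational linear system for the coefficients of the $e_k$.

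Its $k$th diagonal block is division by $\Gamma_k$ modulo $x^m$, whose inverse has norm $O(1)$. On the disc $|x_k|\le3$, the term with index $k'\ne k$ has modulus at most $B\delta\|e_{k'}\|$. By Cauchy's estimates, the off-diagonal blocks have norm at most $B\delta$. On the same disc $f$ has no roots, and $f_0/f$ is within $B\delta$ of its value at the centre. That value is $1+O((\theta\zeta_k)^m)$. A Neumann series now shows that the system has a unique solution, and that
\[
\|e_k\|\le O\big((\theta\zeta_k)^m\big)+B\delta .
\]

At the points $x_k=1+(i+\frac12)h_k$, $0\le i\le m$, we have $|\Gamma_k|\ge(h_k/2)^m$. At these points, therefore,
\[
|\Psi-1|\le O\big((2\theta/c_1)^m\big)+B\delta<1,
\]
provided that $\theta$ is small in terms of $c_1$ and $m$.

The poles of $\Psi$ are simple and lie among the roots of $g_0$, and $\Psi(\infty)=1$. So $g=g_0\Psi$ is a monic polynomial of degree $m(r+1)$. It has the same sign as $g_0$ at the points just considered, and these signs alternate within each cluster. Hence $g$ has $m$ distinct real roots in each disc.

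The polynomial $\chi=fg$ thus has only simple real roots, and it has polynomial bit length. Finally, $\chi-\chi_0=fg_0(\Psi-f_0/f)$ vanishes to order $m$ at each finite node and is $O(|s|^{d-m})$ as $s\to\infty$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:hard}}\label{sec:hard}

Apply Lemma \ref{lem:jets} with $m=\lceil13/\eps\rceil$.

\paragraph{Construction.}
For a monic $\chi$ of degree $d$, let $A_\chi$ be multiplication by $s$ modulo $\chi$ on the polynomials of degree less than $d$. Explicitly, $A_\chi h=sh-h_{d-1}\chi$, where $h_{d-1}$ is the coefficient of $s^{d-1}$ in $h$. Its characteristic polynomial is $\chi$. Put $A=A_{\chi_0}$, and consider the decreasing subspaces
\[
{\cal G}_j=\{h:\ \Pi^j\mid h,\ \deg h<d-j\},\qquad 0\le j\le m-1 .
\]
If $h\in{\cal G}_j$ and $j\ge1$, then $Ah=sh$ and $(A-z_k)^{-1}h=h/(s-z_k)$. Hence
\begin{equation}\label{filtration}
u_k(A)\,{\cal G}_j\subseteq{\cal G}_{j-1}\qquad(0\le k\le r,\ j\ge1).
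\end{equation}

Compute a rational basis of ${\cal G}_0$, with levels $l_i\in\{0,\dots,m-1\}$, such that the basis vectors of level at least $j$ span ${\cal G}_j$. We write all operators in this basis. For an integer $\rho$ define
\[
S=\diag(\rho^{-l_1},\dots,\rho^{-l_d}),\qquad \hat M_1=SAS^{-1},\qquad \hat M_2=\dots=\hat M_N=0,
\]
and set $\kappa=\rho^m$, $\sigma=\rho^{2-m}$, $\gamma=\rho^{-2}$.

We take $\rho\ge B$, where $B$ bounds $N$, $64d/\delta$ and all $\|u_k(A)\|$. For a yes-instance, with $\chi$ from Lemma \ref{lem:jets}(a), we also require $B$ to bound $\|A_\chi-A\|$, the reciprocal of the root separation of $\chi$, and $\kappa(V_0)$ for an eigenvector matrix $V_0$ of $A_\chi$. For $V_0^{-1}$ one can take the matrix of values of the basis polynomials at the roots of $\chi$. This is a Vandermonde matrix times a rational change of basis. Since $\chi$ has polynomial bit length, a suitable $B=2^{{\rm poly}(L)}$ can be written down without knowing $\chi$. As $\kappa^\eps\ge\rho^{13}$, the input satisfies the three inequalities in the theorem.

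Conjugation by $S$ multiplies entry $(i,j)$ by $\rho^{l_j-l_i}$. By \eqref{filtration}, the nonzero entries of $u_k(A)$ have $l_j-l_i\le1$. Therefore
\begin{equation}\label{resolvents}
\|u_k(\hat M_1)\|\le\rho^2\qquad(0\le k\le r).
\end{equation}

\paragraph{Yes-instances.}
Put $M_1=SA_\chi S^{-1}$ and $M_n=0$ for $n\ge2$. The operator $A_\chi-A$ sends $h$ to $-h_{d-1}(\chi-\chi_0)$. It annihilates ${\cal G}_1$, and its range lies in ${\cal G}_{m-1}$. Conjugation by $S$ thus multiplies it by exactly $\rho^{1-m}$, which gives
\[
\|M_1-\hat M_1\|\le\rho^{2-m}=\sigma,\qquad \|M_1\|\le\rho^3\le\kappa^\eps .
\]
The eigenvalues of $M_1$ are real and at least $1/\rho$ apart. Its eigenvector matrix $SV_0$ has condition number at most $\rho^{m-1}\rho=\kappa$. This is case (a).

\paragraph{No-instances.}
Suppose that $\res(U)<\kappa^{-\eps}$ for some $U$. Let $E=-U\low(U^T\hat M_1U)U^T$, so that $\|E\|\le\sqrt N\rho^{-13}\le\rho^{-12}$. The matrix $M'=\hat M_1+E$ is similar to a real triangular matrix. Its characteristic polynomial $\chi$ is therefore real-rooted.

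By \eqref{resolvents} and the resolvent identity, $\|u_k(M')-u_k(\hat M_1)\|\le2\rho^{-8}$ for all $k$. Since $P_{kl}(\chi)={\rm Tr}\,u_k(M')^l$, we obtain for $l\le4$
\[
|P_{kl}(\chi)-P_{kl}(\chi_0)|\le d\cdot4(2\rho^2)^3\cdot2\rho^{-8}=64d\rho^{-2}\le\delta .
\]
For $k\ge1$, the ratio $\chi(z_k)/\chi_0(z_k)=\det(I+u_k(\hat M_1)E)$ is within $2d\rho^{-10}\le\delta$ of $1$. So $\chi$ satisfies \eqref{lowjets}, contrary to Lemma \ref{lem:jets}(b). This proves that case (b) holds. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:hard}}

Use Theorem \ref{thm:hard} with $(4C+3)\eps\le1-\max\{a,b\}$. In case (a) we have $\mu\le\kappa^{4\eps}$, and hence
\[
\mu^{-C}\kappa^{-a}\sqrt\gamma\ge\kappa^{-1+2\eps}\ge\sigma,\qquad \mu^C\kappa^b\sigma\le\kappa^{-2\eps}.
\]
Run the supposed algorithm for its polynomial time bound, and accept if it returns $U$ with $\res(U)<\kappa^{-\eps}$. This test accepts with probability at least $1/2$ in case (a), and never in case (b). \hfill$\square$

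\subsection{Proof of Theorem \ref{thm:strong}}

We reduce from not-all-equal 3SAT \citep{Schaefer}. List the linear forms $x_i$, one for each variable, and the signed sums $\pm x_i\pm x_{i'}\pm x_{i''}$, one for each clause. Append the negatives of all these forms and call the result $\ell_1,\dots,\ell_J$. Let $d=3J$. By repeating clauses we may assume that $d$ is large.

Fix a rational $3\times3$ companion matrix $A_0$ and vectors $b_0,c_0$ with
\[
(s-A_0)^{-1}b_0=\frac{(1,s,s^2)^T}{s^3+11s},\qquad
\phi(s):=c_0^T(s-A_0)^{-1}b_0=\frac{s^2+1}{s^3+11s}.
\]
With $\Omega=d^4$, define
\[
A=\bigoplus_{j=1}^J(A_0+j\Omega I),\qquad b=(b_0)_{j=1}^J,\qquad c(x)=(\ell_j(x)c_0)_{j=1}^J .
\]
Since $\sum_j\ell_j=0$, every $c(x)$ is orthogonal to $b$. Let $P$ and $Q$ be the orthogonal projectors onto the space of all $c(x)$ and onto the span of $b$, respectively. Put
\[
t=d^{(k-1)/2},\qquad S=tP+(I-P-Q)+t^{-1}Q,\qquad \hat M_1=SAS^{-1}.
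\]

\paragraph{Satisfiable formulas.}
Encode a satisfying assignment by $x_i=\pm6$, so that every $\ell_j(x)$ is $\pm6$. Observe that $\phi$ is odd and $\phi(1)=\phi(2)=\phi(3)=1/6$. For each of the $d$ numbers $\lambda=j\Omega+i\,\ell_j(x)/6$, $i=1,2,3$, the vector $v=(\lambda-A)^{-1}b$ satisfies
\[
(A+bc(x)^T-\lambda)v=(c(x)^Tv-1)\,b=O(d/\Omega)\,b .
\]
Up to entries of size $O(1/\Omega)$, the matrix $V_0$ of these vectors is block diagonal, and each block is one of two fixed invertible matrices. So $\|V_0\|_2$ and $\|V_0^{-1}\|_2$ are $O(1)$. Moreover, $V_0^{-1}(A+bc(x)^T)V_0$ is within $O(d^{-2})$ of a diagonal matrix with gaps at least $1$.

By Lemma \ref{lem:perturb} below, $M_1=S(A+bc(x)^T)S^{-1}$ has real eigenvalues at least $1/2$ apart, and an eigenvector matrix of condition number $O(t^2)\le\kappa$. Also
\[
\|M_1-\hat M_1\|=\|b\|\,\|c(x)\|/t^2=O(d^2/\kappa)\le\sigma,
\]
so the input is valid.

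\paragraph{Unsatisfiable formulas.}
It suffices to show that $\hat M_1+E$ has a nonreal eigenvalue whenever $E$ is real and $\|E\|\le1/(d\sqrt\kappa)$. In $S^{-1}ES$, the block $QEP$ is multiplied by $t^2$ and every other block by at most $t$. So $\hat M_1+E$ is similar to $A+\Delta+bc(x)^T$ for some real $x$, with $\|\Delta\|\le t\|E\|\le d^{-3/2}$.

If all $|\ell_j(x)|$ lay in $(5,7)$, the signs of $x$ would satisfy the formula. We can therefore choose $j$ such that $y=\ell_j(x)$ obeys
\[
|y|\notin(5,7),\qquad \max_i|\ell_i(x)|\le7(1+|y|).
\]
Indeed, take a maximizing index if the maximum is at least $7$, and otherwise an index with $|y|\le5$.

For $|y|\notin(5,7)$, the cubic $s^3+11s-y(s^2+1)$ has discriminant $-4(y^4-73y^2+1331)<0$. It thus has exactly one root in the open upper half-plane. This root is continuous in $y$ and tends to $\sqrt{-1}$ as $|y|\to\infty$. Fix a circle $\cal C$ in the open upper half-plane that encloses the closure of the set of all these roots. By compactness, $|1-y\phi|\ge c'(1+|y|)$ on $\cal C$, for an absolute constant $c'>0$. The numerator and the denominator of $1-y\phi$ each have one root inside $\cal C$, so its winding number is zero.

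On $j\Omega+\cal C$ we have $\|(s-A)^{-1}\|_2=O(1)$. Hence $A+\Delta$, like $A$, has exactly one eigenvalue inside this circle. On the circle,
\begin{align*}
\frac{\det(s-A-\Delta-bc(x)^T)}{\det(s-A-\Delta)}
&=1-c(x)^T(s-A-\Delta)^{-1}b\\
&=1-y\phi(s-j\Omega)+(1+|y|)\,O(d/\Omega+d\|\Delta\|).
\end{align*}
For large $d$ this ratio also has winding number zero. So $A+\Delta+bc(x)^T$ has an eigenvalue inside the circle, and that eigenvalue is not real. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:below}}

We may take $\eps$ rational. Here and in the next proof we use the ellipsoid method \citep{GLS}. Given a separation oracle, it finds a rational point of a convex set that lies in a known ball of radius $R$ and contains a ball of radius $R'$. Its running time is polynomial in the size of the data and in $\log(R/R')$.

\paragraph{Step 1: reducing the commutators.}
Find matrices $Y_n$ such that, for all $n$ and $k$,
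\[
\|Y_n\|\le(1+\eps/2)\sigma,\qquad
\big\|[\hat M_n,\hat M_k]-[\hat M_n,Y_k]-[Y_n,\hat M_k]\big\|\le3\sigma^2 .
\]
These constraints are convex. At $Y_n=\sigma W_n$, the second left-hand side equals $\sigma^2\|[W_n,W_k]\|\le2\sigma^2$, because the $M_n$ commute. The feasible set therefore contains a ball whose radius has polynomial bit length, and the ellipsoid method applies. The matrices $M_n'=\hat M_n-Y_n$ satisfy
\[
\|M'_n-M_n\|\le3\sigma,\qquad \|[M'_n,M'_k]\|\le3\sigma^2+\|[Y_n,Y_k]\|\le8\sigma^2 .
\]

\paragraph{Step 2: diagonalizing a pencil.}
Draw $\beta$ as in Lemma \ref{lem:pencil}, and assume that \eqref{pencil} holds. Write $M_\beta=\sum_n\beta_nM_n$ and $M'_\beta=\sum_n\beta_nM'_n$. The eigenvalues of $M_\beta$ are at least $\Delta=\frac12\sqrt{\gamma/N}$ apart. For large $C$, \eqref{small} gives
\[
\|V^{-1}(M'_\beta-M_\beta)V\|\le3Nd^2\kappa\sigma\le\Delta/(4d).
\]
By Lemma \ref{lem:perturb}, $M'_\beta$ has real eigenvalues $\lambda_i$ at least $\Delta/2$ apart, and an eigenvector matrix of condition number at most $3\kappa$. Its matrix $Z$ of unit eigenvectors then has $\|Z\|_2\le\sqrt d$ and $\|Z^{-1}\|_2\le3\kappa$. From
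\[
(\lambda_i-\lambda_j)(Z^{-1}M'_nZ)_{ij}=(Z^{-1}[M'_\beta,M'_n]Z)_{ij}
\]
we obtain
\[
\|\off(Z^{-1}M'_nZ)\|\le\frac2\Delta\cdot3\sqrt d\,\kappa\cdot8Nd^2\sigma^2
=96N^{3/2}d^{5/2}\,\frac{\kappa\sigma^2}{\sqrt\gamma}.
\]
Computing $Z$ to polynomially many bits at most doubles this bound and the bound on $\kappa(Z)$.

\paragraph{Step 3: orthogonalizing.}
Apply Lemma \ref{lem:order} to $Z$, with a fixed $\ell$ such that $2^{-\ell}\le\eps$. For a constant $C'$ depending on $\eps$, the resulting $U$ satisfies
\[
\|\low(U^T\hat M_nU)\|\le\|Y_n\|+(dN)^{C'}\,\frac{\kappa^{1+\eps}\sigma^2}{\sqrt\gamma}.
\]
For large $C$, \eqref{small} makes the right-hand side at most $(1+\eps)\sigma$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:any}}

We first look for an inner product in which the matrices are nearly symmetric. Find a symmetric $P$ such that, with $K_n=P\hat M_n-\hat M_n^TP$,
\[
I\preceq P\preceq4\kappa^2I,\qquad
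\begin{pmatrix}3\kappa\sigma P&K_n\\K_n^T&3\kappa\sigma P\end{pmatrix}\succeq0\quad\text{for all }n .
\]
If $P=S^TS$ and $X_n=S\hat M_nS^{-1}$, the last constraint says that $\|X_n-X_n^T\|_2\le3\kappa\sigma$. Scale $V$ so that $\|V\|_2=1$. The choice $S=\sqrt2\,V^{-1}$ gives $2I\preceq P\preceq2\kappa^2I$ and $\|X_n-X_n^T\|_2\le2\kappa\sigma$. These margins allow the ellipsoid method to find a feasible $P$ in polynomial time. From now on $S$ is the square root of this $P$, so $\kappa(S)\le2\kappa$.

Let $X_n^\circ=SM_nS^{-1}$. Then $\|X_n-X_n^\circ\|\le2\kappa\sigma$ and $\|X_n^\circ-(X_n^\circ)^T\|\le7\sqrt d\,\kappa\sigma$. Let $Q_\circ$ be the orthogonal factor of $SV$. The matrix $Q_\circ^TX_n^\circ Q_\circ$ is upper triangular with diagonal entries $\Lambda_{ni}$, and its strictly upper part has norm $\|X_n^\circ-(X_n^\circ)^T\|/\sqrt2$. Hence the commuting symmetric matrices $H_n=Q_\circ\diag(\Lambda_{n1},\dots,\Lambda_{nd})Q_\circ^T$ satisfy
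\[
\|X_n-H_n\|\le\eta:=7\sqrt d\,\kappa\sigma .
\]

We now apply the algorithm of \citet{HK}, and include a short analysis. Draw $\beta$ as in Lemma \ref{lem:pencil} and assume that \eqref{pencil} holds. With $H_\beta=\sum_n\beta_nH_n$, we then have $H_n=\psi_n(H_\beta)$ for $2$-Lipschitz functions $\psi_n:\mathbb R\to\mathbb R$. Let $H$ be the symmetric part of $\sum_n\beta_nX_n$, so that $\|H-H_\beta\|\le Nd^2\eta$. If $(\lambda_i,v_i)$ and $(\lambda'_j,v'_j)$ are orthonormal eigenpairs of $H$ and $H_\beta$, a standard identity gives
\[
\|\psi_n(H)-\psi_n(H_\beta)\|^2=\sum_{i,j}\big(\psi_n(\lambda_i)-\psi_n(\lambda'_j)\big)^2(v_i^Tv'_j)^2\le4\|H-H_\beta\|^2 .
\]
Thus $\|X_n-\psi_n(H)\|\le3Nd^2\eta$. The matrix $Z=S^{-1}[v_1,\dots,v_d]$ therefore satisfies
\[
\kappa(Z)\le2\kappa,\qquad \|\off(Z^{-1}\hat M_nZ)\|\le21Nd^{5/2}\kappa\sigma .
\]
The argument uses only the bound on $\|H-H_\beta\|$, so an eigendecomposition with small backward error suffices. Working with polynomially many bits at most doubles both bounds. Lemma \ref{lem:order} with $2^{-\ell}\le\eps$ completes the proof. \hfill$\square$

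\subsection{Auxiliary lemmas}

The first two lemmas are standard.

\begin{lemma}\label{lem:perturb}
Let $D$ be a real diagonal $d\times d$ matrix whose diagonal entries are at least $\Delta>0$ apart. Let $F$ be real with $\|F\|_2\le\Delta/(4d)$. Then $D+F$ has real eigenvalues at least $\Delta/2$ apart, and a real eigenvector matrix of condition number at most $3$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:perturb}}
By the Bauer--Fike theorem and continuity, exactly one eigenvalue $\lambda_i$ lies within $\Delta/4$ of each $D_{ii}$. It is real because the spectrum is closed under conjugation. A unit eigenvector $v$ satisfies $\|(D-\lambda_i)v\|\le\|F\|_2$, so its part outside coordinate $i$ has norm at most $1/(3d)$. Rescale $v$ so that its $i$th entry is $1$. The eigenvector matrix is then $I+G$ with $\|G\|\le1/2$. \hfill$\square$

\begin{lemma}\label{lem:pencil}
If $\beta$ is uniform on $\{1,\dots,d^2\}^N$, then with probability at least $1/2$
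\begin{equation}\label{pencil}
\Big|\sum_n\beta_n(\Lambda_{ni}-\Lambda_{nj})\Big|\ge\frac12\max_n|\Lambda_{ni}-\Lambda_{nj}|\qquad\text{for all }i,j .
\end{equation}
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:pencil}}
Fix $i<j$ and an index $n$ attaining the maximum. Given the other coordinates of $\beta$, at most one value of $\beta_n$ violates the inequality. There are fewer than $d^2/2$ pairs. \hfill$\square$

\begin{lemma}\label{lem:order}
Given an invertible rational $d\times d$ matrix $Z$ and an integer $\ell\ge0$, one can reorder the columns of $Z$ in polynomial time so that its orthogonal factor $U$ satisfies, for every $X$,
\[
\|\low(U^TXU)\|\le(d+1)^{3\ell+3}\,\kappa(Z)^{2^{-\ell}}\,\|\off(Z^{-1}XZ)\| .
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:order}}
The right-hand side does not depend on the column order. Write $Z=UR$. Let $R_{\le j}$ and $R_{>j}$ be the leading and trailing diagonal blocks obtained by cutting $R$ after index $j$, and set
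\[
g(R)=\max_{1\le j<d}\|R_{\le j}^{-1}\|_2\,\|R_{>j}\|_2\le\kappa(Z),
\]
with $g=1$ for a $1\times1$ matrix. If $F=\off(Z^{-1}XZ)$, then $\low(U^TXU)=\low(RFR^{-1})$. For $i>j$, row $i$ of $R$ has norm at most $\|R_{>j}\|_2$, and column $j$ of $R^{-1}$ has norm at most $\|R_{\le j}^{-1}\|_2$. Hence $\|\low(U^TXU)\|\le d\,g(R)\|F\|$. With $h=d+1$, it suffices to find an order for which
\begin{equation}\label{growth}
g(R)\le h^{3\ell+2}\kappa(Z)^{2^{-\ell}} .
\end{equation}

We prove this by induction on $\ell$, for all sizes up to $d$. There is nothing to do if $\ell=0$ or $\kappa(Z)=1$. Otherwise let $s_1\ge s_2\ge\cdots$ be the singular values of $Z$, and let $t$ be the geometric mean of the largest and the smallest. Choose $k$ with $s_k\ge t\ge s_{k+1}$. The strong rank-revealing factorization of \citet{GE}, with parameter $2$, gives an order in which
\[
R=\begin{pmatrix}R_1&0\\0&R_2\end{pmatrix}\begin{pmatrix}I&K\\0&I\end{pmatrix},\qquad
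\|R_1^{-1}\|_2\le\frac h{s_k},\quad \|R_2\|_2\le hs_{k+1},\quad |K_{ij}|\le2,
\]
where $R_1$ is $k\times k$. It follows that $\|R_1^{-1}\|_2\|R_2\|_2\le h^2$, and that $\kappa(R_1)$ and $\kappa(R_2)$ are at most $h\sqrt{\kappa(Z)}$.

Reorder the columns within each block by the induction hypothesis. This preserves the singular values of $R_1$ and $R_2$, and permutes the entries of $K$. Since $\|K\|_2\le d$, the second factor of $R$ and its inverse have spectral norm at most $h$. Both factors are upper triangular, so their leading and trailing blocks multiply. Therefore
\[
g(R)\le h^2\,g\big(\diag(R_1,R_2)\big)\le h^2\max\{g(R_1),\,g(R_2),\,h^2\},
\]
which gives \eqref{growth}.

The factorization of Gu and Eisenstat is found by column exchanges, each of which multiplies the volume of the first $k$ columns by more than $2$. The number of exchanges is thus polynomial in the bit length. Every test in the recursion depends only on the Gram matrices of the blocks, whose entries are ratios of minors of $Z^TZ$. So the whole procedure runs in polynomial time. \hfill$\square$

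\end{document}
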